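\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\mi}{\mathrm i}
\newcommand{\md}{\,\mathrm d}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Inherited Convergence Rates in Subspace Iteration and the FEAST-GSVD Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the block in Hermitian subspace iteration is cut down to a few Ritz vectors, the convergence rate of the large block persists for a while.
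We prove that \(s\) steps with the large block secure its rate for \(s\) further steps, up to an explicit constant.
The bound holds for every \(s\geq1\), for arbitrary real filters, and for interior eigenvalues, provided that the initial guess is not deficient and the discarded Ritz values are separated from the desired eigenvalues.
For dominant eigenvalues with gaps at both block sizes, we obtain an asymptotically sharp constant and show that the duration \(s\) is generically exact as \(s\to\infty\).
In the same setting, after a warm-up, repeated shrinking and expanding retains the rate of the large block although only \(O(\sqrt t)\) out of \(t\) steps use it.
We also derive conditional error bounds for the FEAST-GSVD algorithm of Liu, Shan, and Shao.

\medskip
\textbf{Keywords:} Subspace iteration, Rayleigh--Ritz projection, FEAST, generalized singular value decomposition, shrink-and-expand technique

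\medskip
\textbf{AMS subject classifications (2020).} 15A18, 65F15, 65F50
\end{abstract}

\section{Introduction}

Subspace iteration is a classical method for Hermitian eigenvalue problems~\cite{Parlett}, and it underlies contour integral-based eigensolvers such as FEAST~\cite{TP}.
A block with \(\ell\) columns approximates the \(k\leq\ell\) dominant eigenvectors \(U_k\) of a Hermitian matrix \(H\) at the rate \(\epsilon=\abs{\lambda_{\ell+1}/\lambda_k}\).
A larger block thus converges faster, at a higher cost per step.

Liu, Shan, and Shao~\cite{LSS} designed a FEAST algorithm for the generalized singular value decomposition (GSVD) that doubles the block in the first iteration only.
They found that later iterations inherit the faster convergence.
Their explanation rests on the estimate~\cite[Theorem~4]{LSS}
\begin{equation}
\label{eq:LSS}
\tan\angle(U_k,HX)\leq\epsilon\tan\angle(U_k,X)
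+\frac{\norm{\Lambda_2X_2X_1^{-1}}}{\abs{\lambda_k}}.
\end{equation}
Here \(X_1\) and \(X_2\) hold the components of the \(k\)-column matrix \(X\) along the eigenvectors \(1,\dotsc,k\) and \(k+1,\dotsc,\ell\), and \(\Lambda_2=\diag\{\lambda_{k+1},\dotsc,\lambda_\ell\}\).
The last term is estimated for Ritz vectors through~\cite[Theorems~2 and~3]{LSS}, but its smallness relative to the first term is only argued heuristically and observed numerically.
The estimate covers one step.
The analysis also projects the iteration matrix itself, whereas FEAST iterates with a filter \(f(H)\) and projects \(H\).

There are several related results.
Liu, Ma, and Shao~\cite{LMS} developed the observation into a shrink-and-expand technique for block eigensolvers, with an analysis along similar lines.
Knyazev~\cite{Knyazev} showed that Ritz vectors have quadratically small components along the other well-approximated eigenvectors; see also~\cite{Nakatsukasa}.
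This is akin to the Aubin--Nitsche duality argument, of which an algebraic version for the smallest eigenvalues of a positive definite matrix is given in~\cite{HHXYY}.
The closest recent work is by Zhao~\cite{Zhao}, who determined the asymptotics of every entry of the Ritz vectors as the number \(s\) of steps tends to infinity.
He assumes eigenvalues of distinct moduli, a generic initial guess, and a projection of the iteration matrix.
In that regime the duration of the inherited rate can be read off from his formulas.
They give no bound for a prescribed \(s\), such as the value \(s=1\) used in~\cite{LSS}, and they do not apply to projections with spurious Ritz values or to repeated shrinking.

In this work we strengthen~\eqref{eq:LSS} in three directions.
\begin{enumerate}
\item Theorem~\ref{thm:main} bounds the error after shrinking and filtering by a product of two errors of the \emph{unshrunk} subspace.
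It assumes only that the discarded Ritz values are separated from the desired eigenvalues, and its constant is of optimal order.
For a nondeficient initial guess, it follows that \(s\) steps with the large block secure \(s\) more steps at the same rate, for every \(s\geq1\) (Corollary~\ref{cor:doubling}).
\item In the setting of~\eqref{eq:LSS}, Theorem~\ref{thm:rate} treats any number of steps and replaces the last term by an explicit, asymptotically sharp one, once the retained Ritz values exceed \(\abs{\lambda_{k+1}}\) in modulus.
Theorem~\ref{thm:exact} gives a matching lower bound for generic initial guesses and large \(s\).
Theorem~\ref{thm:cycle} shows that, after a warm-up, the rate \(\epsilon\) is kept forever if the discarded vectors are appended again often enough.
\item Theorem~\ref{thm:feast} applies to the FEAST-GSVD algorithm itself.
It bounds the error of the second iteration under the separation and nondeficiency conditions above, and that of all later iterations under additional gap and closeness conditions.
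\end{enumerate}
All results are for exact arithmetic.

Section~\ref{sec:prelim} collects the necessary background.
Section~\ref{sec:general} treats general filters, Section~\ref{sec:dominant} treats dominant eigenvalues, and Section~\ref{sec:feast} treats FEAST-GSVD.
Section~\ref{sec:examples} contains examples on sharpness, and Section~\ref{sec:conclusions} closes with some open questions.

\section{Preliminaries}
\label{sec:prelim}

Throughout, \(H\in\mathbb C^{n\times n}\) is Hermitian and \(\Delta=\lambda_{\max}(H)-\lambda_{\min}(H)\).
We write \(P_{\cS}\) for the orthogonal projector onto a subspace \(\cS\), and \(P_{\cS}^\perp=I-P_{\cS}\).
If \(U\) has orthonormal columns, we define \(\angle(U,\cS)\in[0,\pi/2]\) by \(\sin\angle(U,\cS)=\norm{P_{\cS}^\perp U}\).
A matrix in the second argument stands for its column space.

\subsection{Filtered subspace iteration}

Let \(F=f(H)\) with a real function \(f\).
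We order the orthonormal eigenpairs \((\lambda_i,u_i)\) of \(H\) so that the numbers \(f_i=f(\lambda_i)\) satisfy \(\abs{f_1}\geq\dotsb\geq\abs{f_n}\), and set \(U_q=[u_1,\dotsc,u_q]\).
The following estimates are standard; cf.~\cite[Chapter~14]{Parlett} and~\cite[Section~9]{HMT}.

\begin{lemma}
\label{lem:filter}
Let \(1\leq k\leq\ell<n\), \(f_k\neq0\), and \(s\geq1\).
Let \(\cX\) be an \(\ell\)-dimensional subspace with \(c=\cos\angle(U_\ell,\cX)>0\).
If \(\cS\supset F^s\cX\), then
\[
\sin\angle(U_k,\cS)\leq\frac1c\Bigl\lvert\frac{f_{\ell+1}}{f_k}\Bigr\rvert^s\sin\angle(U_k,\cX),
\qquad
\norm{P_{\cS}^\perp F^j}\leq\frac{\abs{f_{\ell+1}}^j}{c}
\quad(0\leq j\leq s).
\]
\end{lemma}

\begin{proof}
Let \(\Pi\) be the projector onto \(\cX\) along \(\Span(U_\ell)^\perp\).
Then \(\norm{I-\Pi}=\norm{\Pi}=1/c\); see~\cite{Szyld}.
We have
\[
P_{\cS}^\perp F^s=P_{\cS}^\perp F^s(I-\Pi)P_{\cX}^\perp,
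\qquad
\norm{F^s(I-\Pi)}\leq\abs{f_{\ell+1}}^s/c.
\]
Multiplying the identity by \(U_k\) gives the first estimate.
The second follows because Jensen's inequality gives \(\norm{F^jx}\leq\norm{F^sx}^{j/s}\) for every unit vector \(x\perp\cS\).
\end{proof}

\subsection{Rayleigh--Ritz projection}

Let \(Z\) be an orthonormal basis of \(\cS\) consisting of Ritz vectors of \(H\).
Then \(\Theta=Z^*HZ\) is diagonal, and the residual is \(R=HZ-Z\Theta=P_{\cS}^\perp HZ\).
Since \(R\) is invariant under shifts of \(H\), we have \(\norm R\leq\Delta/2\).
To \emph{shrink} \(\cS\) is to retain some columns of \(Z\), which span a subspace \(\cV\), and to discard the others.

We call two sets of real numbers \emph{\(\delta\)-separated}, where \(\delta>0\), if one lies in an interval \([\alpha,\beta]\) and the other avoids \((\alpha-\delta,\beta+\delta)\).
If the spectra of two Hermitian matrices \(H_1\) and \(H_2\) are \(\delta\)-separated, then \(\delta\norm Y\leq\norm{H_1Y-YH_2}\) for all \(Y\)~\cite{DK}.
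This yields the well-known bound of Saad and Knyazev~\cite{Saad,Knyazev}.

\begin{lemma}
\label{lem:RR}
Let \(HU=U\Lambda\) with \(U^*U=I\).
If the eigenvalues of \(\Lambda\) and the discarded Ritz values are \(\delta\)-separated, then
\(\sin\angle(U,\cV)\leq(1+\norm R^2/\delta^2)^{1/2}\sin\angle(U,\cS)\).
\end{lemma}

\begin{proof}
Let \(Z'\), \(\Theta'\), \(R'\) be the discarded parts of \(Z\), \(\Theta\), \(R\).
Then \(Z'^*U\Lambda-\Theta'Z'^*U=R'^*P_{\cS}^\perp U\), so that \(\norm{Z'^*U}\leq\norm R\norm{P_{\cS}^\perp U}/\delta\).
Now use \(P_{\cV}^\perp=P_{\cS}^\perp+Z'Z'^*\).
\end{proof}

\subsection{The FEAST-GSVD algorithm}
\label{subsec:alg}

Let \(A\in\mathbb C^{m\times d}\), and let \(B\in\mathbb C^{p\times d}\) have full column rank.
In the coordinates \(\diag\{I,(B^*B)^{1/2}\}z\), which we use for all subspaces and angles, the Jordan--Wielandt pencil of \((A,B)\) becomes
\begin{equation}
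\label{eq:JW}
H=\bmat{0&\hat A\\ \hat A^*&0},\qquad\hat A=A(B^*B)^{-1/2}.
\end{equation}
The positive eigenvalues of \(H\) are the nontrivial generalized singular values, and \(\Delta=2\sigma_{\max}\), where \(\sigma_{\max}=\norm{\hat A}\).
The matrix \(J=\diag\{I_m,-I_d\}\) satisfies \(JHJ=-H\).

Let \(f\) be the rational function produced by the quadrature rule.
We assume that it is real and finite on the spectrum of \(H\), and that \(2\ell\leq\min\{m,d\}\).
Given left and right initial guesses with \(\ell\) columns each, let \(\cX_0\) be the \(2\ell\)-dimensional direct sum of their column spaces.
Each iteration of~\cite[Algorithm~2]{LSS} filters a block, orthogonalizes its upper and lower parts separately, and computes the SVD of the projection of \(\hat A\).
This is the Rayleigh--Ritz projection of \(H\) onto a \(J\)-invariant subspace \(\cS_t\).
The Ritz values are \(\pm\theta_i\), where the \(\theta_i\) are the computed singular values.
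Without locking, the iterations have the following form.
\begin{itemize}
\item \(\cS_1\supset F\cX_0\) has dimension \(4\ell\).
Of the \(2\ell\) values \(\theta_i\), half are dropped, and \(\cV_1\) is spanned by the Ritz vectors for the other half.
\item For \(t\geq2\), \(\cS_t\supset F\cV_{t-1}\) has dimension \(2\ell\), and \(\cV_t\) is spanned by the Ritz vectors for \(\theta_1,\dotsc,\theta_\ell\).
\end{itemize}
The SVD algorithm in~\cite{LSS} is the case \(B=I\).

\section{A Bound for General Filters}
\label{sec:general}

\subsection{A product bound}

For interior eigenvalues, the subspace may contain poorly converged directions whose Ritz values are spurious.
They can be arbitrarily close to the desired Ritz values, or to the boundary between the retained and the discarded ones.
Individual Ritz vectors are then ill-conditioned.
We avoid them by applying a smooth cutoff function to \(\Theta\).
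The cutoff is handled through the Fourier transform and Duhamel's formula, which are standard tools for perturbations of matrix functions.

\begin{theorem}
\label{thm:main}
Let \(HU=U\Lambda\) with \(U^*U=I\).
Let \(\cV\) be obtained by shrinking an arbitrary subspace \(\cS\).
Suppose that the eigenvalues of \(\Lambda\) and the discarded Ritz values are \(\delta\)-separated.
Then, for every real function \(g\) such that \(g(\Lambda)\) is nonsingular,
\begin{equation}
\label{eq:main}
\sin\angle\bigl(U,g(H)\cV\bigr)
\leq\Bigl(1+\frac{3\Delta}{\delta}\Bigr)^2
\norm{P_{\cS}^\perp g(H)}\,\norm{g(\Lambda)^{-1}}\,\sin\angle(U,\cS).
\end{equation}
\end{theorem}

\begin{proof}
Write \(P=P_{\cS}=ZZ^*\), \(\eta=\norm{g(H)P^\perp}=\norm{P^\perp g(H)}\), and \(e=\norm{P^\perp U}\).

We first construct the cutoff.
Let \([\alpha,\beta]\) be the interval in the definition of separation.
Let \(\varphi\) be the indicator function of \([\alpha-\delta/2,\beta+\delta/2]\), convolved three times with the uniform probability density on \([-\delta/6,\delta/6]\).
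Then \(0\leq\varphi\leq1\), \(\varphi=1\) on \([\alpha,\beta]\), and \(\varphi=0\) outside \((\alpha-\delta,\beta+\delta)\).
Moreover,
\[
\varphi(x)=\int_{\mathbb R}\mathrm e^{\mi tx}\hat\varphi(t)\md t,
\qquad
\abs{\hat\varphi(t)}\leq\frac{\abs{\sinc(\delta t/6)}^3}{\pi\abs t},
\]
where \(\sinc x=(\sin x)/x\).
Both \(\abs{\sinc x}^3\) and \(\abs x\abs{\sinc x}^3\) are bounded by \(\sinc^2x\), whose integral is \(\pi\).
Hence
\begin{equation}
\label{eq:moments}
\int_{\mathbb R}\abs{t\hat\varphi(t)}\md t\leq\frac6\delta,
\qquad
\int_{\mathbb R}\abs{t^2\hat\varphi(t)}\md t\leq\frac{36}{\delta^2}.
\end{equation}

Next, for a function \(\psi\) define \(D(\psi)=\psi(H)P-Z\psi(\Theta)Z^*\).
Differentiating \(\mathrm e^{\mi(t-y)H}Z\mathrm e^{\mi y\Theta}\) with respect to \(y\) gives the first of the identities
\begin{align}
\mathrm e^{\mi tH}Z-Z\mathrm e^{\mi t\Theta}
&=\mi\int_0^t\mathrm e^{\mi(t-y)H}R\,\mathrm e^{\mi y\Theta}\md y,
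\label{eq:duh1}\\
Z^*\mathrm e^{\mi yH}-\mathrm e^{\mi y\Theta}Z^*
&=\mi\int_0^y\mathrm e^{\mi z\Theta}R^*\mathrm e^{\mi(y-z)H}\md z,
\label{eq:duh2}
\end{align}
and the second follows by taking adjoints.
Since \(R=P^\perp R\), we have \(\norm{R^*U}\leq\Delta e/2\).
The matrix
\[
RZ^*U=P^\perp U\Lambda-P^\perp HP^\perp U
\]
is invariant under a common shift of \(H\) and \(\Lambda\), so that \(\norm{RZ^*U}\leq\Delta e\).
We multiply~\eqref{eq:duh2} by \(R\) on the left and by \(U\) on the right.
As \(\mathrm e^{\mi yH}U=U\mathrm e^{\mi y\Lambda}\), we obtain
\[
\norm{R\,\mathrm e^{\mi y\Theta}Z^*U}\leq\bigl(\Delta+\abs y\Delta^2/4\bigr)e.
\]
Now multiply~\eqref{eq:duh1} by \(g(H)\) on the left and by \(Z^*U\) on the right.
Because \(g(H)\mathrm e^{\mi(t-y)H}R=\mathrm e^{\mi(t-y)H}g(H)P^\perp R\), it follows that
\[
\norm{g(H)D(\mathrm e^{\mi t\,\cdot})U}\leq\bigl(\abs t\Delta+t^2\Delta^2/8\bigr)\eta e.
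\]
Integrating against \(\hat\varphi\) and using~\eqref{eq:moments} yields
\begin{equation}
\label{eq:D}
\norm{g(H)D(\varphi)U}\leq\Bigl(\frac{6\Delta}\delta+\frac{9\Delta^2}{2\delta^2}\Bigr)\eta e.
\end{equation}
Since \(D(1)=0\), the same bound holds for \(1-\varphi\).

Finally, choose \(\psi\in\{\varphi,1-\varphi\}\) so that \(\psi=1\) at the eigenvalues of \(\Lambda\) and \(\psi=0\) at the discarded Ritz values.
The columns of \(Y=Z\psi(\Theta)Z^*U\) then lie in \(\cV\), and
\[
U-Y=\psi(H)U-Y=\psi(H)P^\perp U+D(\psi)U.
\]
We have \(\norm{g(H)\psi(H)P^\perp U}\leq\eta e\).
Together with~\eqref{eq:D}, this gives \(\norm{g(H)(U-Y)}\leq(1+3\Delta/\delta)^2\eta e\).
The conclusion follows from
\(U-g(H)Yg(\Lambda)^{-1}=g(H)(U-Y)g(\Lambda)^{-1}\).
\end{proof}

The factor \(\norm{P_{\cS}^\perp g(H)}\) is the norm of the filter after deflating all of \(\cS\), including the discarded part.
Nothing is assumed about the retained Ritz values or the dimensions of \(\cS\) and \(\cV\).
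Section~\ref{subsec:ex1} shows that the order \((\Delta/\delta)^2\) is optimal.

\subsection{Duration of the inherited rate}

\begin{corollary}
\label{cor:doubling}
Under the assumptions of Lemma~\ref{lem:filter}, let \(\cV\) be obtained by shrinking \(\cS\).
If \(\{\lambda_1,\dotsc,\lambda_k\}\) and the discarded Ritz values are \(\delta\)-separated, then
\[
\sin\angle(U_k,F^j\cV)
\leq\frac1{c^2}\Bigl(1+\frac{3\Delta}\delta\Bigr)^2
\Bigl\lvert\frac{f_{\ell+1}}{f_k}\Bigr\rvert^{s+j}
\qquad(0\leq j\leq s).
\]
\end{corollary}

\begin{proof}
Take \(g=f^j\) in Theorem~\ref{thm:main}, and insert both estimates of Lemma~\ref{lem:filter}.
\end{proof}

Up to the constant, this is the bound for \(s+j\) steps without shrinking.
Suppose in particular that \(F=H\), and that we retain the \(r\geq k\) Ritz values of largest modulus.
By the interlacing of singular values, the discarded ones have modulus at most \(\abs{\lambda_{r+1}}\).
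The separation is then automatic, with \(\delta=\abs{\lambda_k}-\abs{\lambda_{r+1}}\), whenever this number is positive.

\section{Sharp Rates for Dominant Eigenvalues}
\label{sec:dominant}

We now adopt the setting of the appendix of~\cite{LSS}.
Throughout this section \(F=H\), \(k<\ell<n\), and
\[
\abs{\lambda_k}>\abs{\lambda_{k+1}},\qquad\abs{\lambda_\ell}>\abs{\lambda_{\ell+1}}>0.
\]
We set
\[
\epsilon=\Bigl\lvert\frac{\lambda_{\ell+1}}{\lambda_k}\Bigr\rvert,\qquad
\rho=\Bigl\lvert\frac{\lambda_{k+1}}{\lambda_k}\Bigr\rvert,\qquad
\omega=\Bigl\lvert\frac{\lambda_{\ell+1}}{\lambda_\ell}\Bigr\rvert.
\]
We work in the eigenbasis, so that \(H=\diag\{\Lambda_1,\Lambda_2,\Lambda_3\}\) with blocks of sizes \(k\), \(\ell-k\), and \(n-\ell\).
An \(\ell\)-dimensional subspace with \(\angle(U_\ell,\cS)<\pi/2\) has the form
\begin{equation}
\label{eq:graph}
\cS=\Span\bmat{I&0\\0&I\\T_1&T_2},
\qquad\tan\angle(U_\ell,\cS)=\norm{[T_1,T_2]}.
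\end{equation}
Multiplication by \(H\) replaces \(T_i\) by \(\Lambda_3T_i\Lambda_i^{-1}\).
The initial subspace \(\cX\) is assumed to have this form, and \(\tau=\tan\angle(U_\ell,\cX)\).
Let \(X\) contain the orthonormal Ritz vectors from \(\cS\) for the \(k\) Ritz values of largest modulus, and let \(\theta\) be the smallest of these moduli.

\subsection{A single shrinkage}

\begin{theorem}
\label{thm:rate}
Suppose that \(\theta>\abs{\lambda_{k+1}}\), and let
\(\kappa=(\theta+\abs{\lambda_{\ell+1}})/(\theta-\abs{\lambda_{k+1}})\).
Then for every \(j\geq0\),
\begin{equation}
\label{eq:rate}
\tan\angle(U_k,H^jX)
\leq\Bigl(\epsilon^{2j}+\kappa^2\frac{\norm{T_2\Lambda_2^j}^2}{\abs{\lambda_k}^{2j}}\Bigr)^{1/2}
\tan\angle(U_k,X).
\end{equation}
If \(\cS=H^s\cX\), the factor on the right is at most
\begin{equation}
\label{eq:rate2}
\epsilon^j\bigl(1+\kappa^2\tau^2\omega^{2(s-j)}\bigr)^{1/2}\quad\text{for }j\leq s,
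\qquad
\epsilon^s\rho^{j-s}\bigl(1+\kappa^2\tau^2\bigr)^{1/2}\quad\text{for }j\geq s.
\end{equation}
\end{theorem}

\begin{proof}
Let \(X_1\), \(X_2\), \(X_3\) be the block rows of \(X\), and let \(\Theta_1=X^*HX\).
If \(X_1v=0\) for a unit vector \(v\), then \(\theta\leq\norm{\Theta_1v}\leq\norm{HXv}\leq\abs{\lambda_{k+1}}\), which is false.
Thus \(X_1\) is nonsingular.

The residual \(HX-X\Theta_1\) is orthogonal to the second block column in~\eqref{eq:graph}, that is,
\[
X_2\Theta_1-\Lambda_2X_2=T_2^*(\Lambda_3X_3-X_3\Theta_1).
\]
Multiplying by \(\Lambda_2^j\) on the left and by \(\Theta_1^{-1}\) on the right, we find
\[
\Bigl(1-\frac{\abs{\lambda_{k+1}}}\theta\Bigr)\norm{\Lambda_2^jX_2}
\leq\Bigl(1+\frac{\abs{\lambda_{\ell+1}}}\theta\Bigr)\norm{T_2\Lambda_2^j}\norm{X_3}.
\]
Therefore
\begin{equation}
\label{eq:X2}
\norm{\Lambda_2^jX_2}\leq\kappa\norm{T_2\Lambda_2^j}\norm{X_3}.
\end{equation}
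We insert this into
\[
\tan\angle(U_k,H^jX)
=\left\lVert\bmat{\Lambda_2^jX_2\\ \Lambda_3^jX_3}X_1^{-1}\Lambda_1^{-j}\right\rVert_2.
\]
Since \(\norm{X_3}\leq\sin\angle(U_k,X)\) and \(\norm{X_1^{-1}}=1/\cos\angle(U_k,X)\), we obtain~\eqref{eq:rate}.
If \(\cS=H^s\cX\), then \(\norm{T_2\Lambda_2^j}\leq\tau\abs{\lambda_{\ell+1}}^s\norm{\Lambda_2^{j-s}}\).
This and \(\epsilon\leq\rho\) give~\eqref{eq:rate2}.
\end{proof}

For \(s=j=1\), the case discussed in~\cite{LSS}, the error is thus reduced by a factor of at most \(\epsilon(1+\kappa^2\tau^2)^{1/2}\).
When \(s-j\) is large, the bound is \(\epsilon^j\) with a constant close to \(1\).

For the next two theorems we need the discarded Ritz vectors as well.
Let \(\cV=\Span(X)\), let \(\cV'\) be its orthogonal complement in \(\cS\), and let \(b=\max\{\norm{T_1},\norm{T_2}\}\).

\begin{lemma}
\label{lem:local}
There are constants \(b_0,K>0\), depending only on \(H\), \(k\), and \(\ell\), with the following property.
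If \(b\leq b_0\), then \(\theta>\abs{\lambda_{k+1}}\), \(\kappa\leq K\), and
\[
\cV=\Span\bmat{I\\G\\M},\qquad\cV'=\Span\bmat{L\\I\\N},
\qquad M=T_1+T_2G,\qquad N=T_2+T_1L,
\]
where
\begin{gather}
\max\bigl\{\norm{\Lambda_2^jG},\norm{L\Lambda_2^j}\bigr\}
\leq K\norm{T_1}\norm{T_2\Lambda_2^j}\qquad(j\geq0),
\label{eq:GL}\\
G\Lambda_1-\Lambda_2G=N^*(\Lambda_3M-M\Lambda_1).
\label{eq:Sylv}
\end{gather}
In particular,
\begin{equation}
\label{eq:tanX}
\norm{M-T_1}\leq Kb^2\norm{T_1},\qquad
\tan\angle(U_k,X)\leq(1+Kb+Kb^2)\norm{T_1}.
\end{equation}
\end{lemma}

\begin{proof}
As \(b\to0\), the Ritz values tend to \(\lambda_1,\dotsc,\lambda_\ell\).
Because \(\abs{\lambda_k}>\abs{\lambda_{k+1}}\), the subspaces \(\cV\) and \(\cV'\) tend to the invariant subspaces for \(\Lambda_1\) and \(\Lambda_2\).
For small \(b\) they therefore have the stated form, \(\kappa\) is bounded by a constant \(\kappa_0\), and \(\norm{X_1^{-1}}\leq2\).

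Since \(G=X_2X_1^{-1}\) and \(X_3=MX_1\), inequality~\eqref{eq:X2} gives
\(\norm{\Lambda_2^jG}\leq2\kappa_0\norm{T_2\Lambda_2^j}\norm M\).
Taking \(j=0\) shows that \(\norm M\leq\norm{T_1}+2\kappa_0b^2\norm M\).
Hence \(\norm M\leq2\norm{T_1}\) for small \(b\), which proves the bound for \(G\).

The relations \(\cV'\perp\cV\) and \(\cV'\perp H\cV\) read
\[
L^*+G+N^*M=0,\qquad L^*\Lambda_1+\Lambda_2G+N^*\Lambda_3M=0.
\]
The first gives \((I+M^*T_1)L=-G^*-M^*T_2\), which implies the bound for \(L\) when \(b\) is small.
Eliminating \(L^*\) gives~\eqref{eq:Sylv}.
Finally, \eqref{eq:tanX} follows from~\eqref{eq:GL} and \(\tan\angle(U_k,X)\leq\norm G+\norm M\).
\end{proof}

The next theorem shows that the inherited rate lasts for exactly \(s\) steps.
For eigenvalues of distinct moduli it can also be deduced from the asymptotic formulas in~\cite{Zhao}.
Here repeated moduli are allowed within each of the three blocks.

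\begin{theorem}
\label{thm:exact}
For almost every \(\cX\) there are \(s_0,c_1,c_2>0\) such that, for \(\cS=H^s\cX\), all \(s\geq s_0\), and all \(j\geq0\),
\[
c_1E_{s,j}\leq\tan\angle(U_k,H^jX)\leq c_2E_{s,j},
\qquad
E_{s,j}=\begin{cases}\epsilon^{s+j},&j\leq s,\\ \epsilon^{2s}\rho^{j-s},&j\geq s.\end{cases}
\]
\end{theorem}

\begin{proof}
We have \(\norm{T_1}\leq\tau\epsilon^s\) and \(b\leq\tau\omega^s\).
The upper bound thus follows from~\eqref{eq:rate2} and~\eqref{eq:tanX}.

For the lower bound, let \(y=(y_i)_{i>\ell}\) and \(z=(z_i)_{i>\ell}\) be the last column of \(T_1\) and the first column of \(T_2\) for the initial subspace \(\cX\).
By~\eqref{eq:GL}, as \(s\to\infty\),
\[
Me_k=\lambda_k^{-s}\Lambda_3^sy+o(\epsilon^s),
\qquad
Ne_1=\lambda_{k+1}^{-s}\Lambda_3^sz+o\bigl((\epsilon/\rho)^s\bigr).
\]
The \((1,k)\) entry of~\eqref{eq:Sylv} then gives
\begin{equation}
\label{eq:G1k}
\abs{\lambda_k-\lambda_{k+1}}\,\abs{G_{1k}}=\epsilon^{2s}\rho^{-s}\bigl(\abs\chi+o(1)\bigr),
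\qquad
\chi=\sum_{i\colon\abs{\lambda_i}=\abs{\lambda_{\ell+1}}}\bar z_i(\lambda_i-\lambda_k)y_i.
\end{equation}
Also \(\abs{M_{1k}}=\epsilon^s(\abs{y_{\ell+1}}+o(1))\).
Both \(\chi\) and \(y_{\ell+1}\) are nonzero for almost every \(\cX\).
The number \(\tan\angle(U_k,H^jX)\) is the norm of a matrix with the blocks \(\Lambda_2^jG\Lambda_1^{-j}\) and \(\Lambda_3^jM\Lambda_1^{-j}\).
It is therefore at least \(\max\{\rho^j\abs{G_{1k}},\epsilon^j\abs{M_{1k}}\}\).
It remains to note that \(\max\{\epsilon^{2s}\rho^{j-s},\epsilon^{s+j}\}=E_{s,j}\).
\end{proof}

This agrees with the experiment in~\cite[Figure~1]{LMS}, where shrinking after five iterations preserves the slope for about five more.

\subsection{Repeated shrinkage and expansion}

The technique of~\cite{LMS} stores the discarded vectors and appends them again later.
Starting from \(\cS=\cX\), we consider a sequence of the following two operations.
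A \emph{full step} replaces \(\cS\) by \(H\cS\).
A \emph{shrunk phase} of length \(j\) replaces \(\cS\) by \(H^j\cV+\cV'\), and counts as \(j\) steps.
During such a phase only \(k\) vectors are multiplied by \(H\).

\begin{theorem}
\label{thm:cycle}
Let \(0<\gamma<2\).
There is an \(s_0\), depending only on \(H\), \(k\), \(\ell\), \(\tau\), and \(\gamma\), with the following property.
Suppose that the \(i\)th shrunk phase has length \(j_i\) and is preceded by \(s_i\) full steps in total, where
\[
s_0\leq s_1<s_2<\dotsb,\qquad j_i\leq\gamma s_i.
\]
Then, whenever an operation ends after \(t\geq s_0\) steps in total, the leading Ritz vectors \(X\) from the current subspace satisfy
\[
\tan\angle(U_k,X)\leq2\tau\epsilon^t.
\]
\end{theorem}

\begin{proof}
Let \(s\) denote the number of full steps so far, and set
\[
a=\norm{T_1},\qquad\nu=\norm{T_2\Lambda_2^s}/\abs{\lambda_{\ell+1}}^s.
\]
We show by induction that \(\cS\) keeps the form~\eqref{eq:graph}, with \(a\leq\frac32\tau\epsilon^t\) and \(\nu\leq\frac32\tau\).
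Initially \(a,\nu\leq\tau\).
A full step increases neither \(a/\epsilon^t\) nor \(\nu\).

Consider a shrunk phase of length \(j\leq\gamma s\).
By the induction hypothesis \(b\leq\frac32\tau\omega^s\).
For large \(s_0\), Lemma~\ref{lem:local} therefore applies and \(Kb^2\leq1/2\).
The new subspace is spanned by
\[
\bmat{I&L\\G_j&I\\M_j&N},\qquad
G_j=\Lambda_2^jG\Lambda_1^{-j},\qquad M_j=\Lambda_3^jM\Lambda_1^{-j}.
\]
Since \(\norm{LG_j}\leq K^2b^4<1\), it has the form~\eqref{eq:graph}.
Its blocks satisfy \(T_1'+T_2'G_j=M_j\) and \(T_1'L+T_2'=N\), whence
\begin{equation}
\label{eq:update}
T_1'=(M_j-NG_j)(I-LG_j)^{-1},\qquad T_2'=T_2+(T_1-T_1')L.
\end{equation}
By~\eqref{eq:GL} and~\eqref{eq:tanX},
\[
\norm{M_j}\leq(1+Kb^2)\epsilon^ja,\qquad
\norm{N\Lambda_2^s}\leq2\nu\abs{\lambda_{\ell+1}}^s,\qquad
\norm{\Lambda_2^sG}\leq Ka\nu\abs{\lambda_{\ell+1}}^s.
\]
As \(j\leq2s\), we have \(\norm{\Lambda_2^{j-2s}}=\abs{\lambda_\ell}^{j-2s}\), and therefore
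\[
\norm{NG_j}
\leq\norm{N\Lambda_2^s}\norm{\Lambda_2^{j-2s}}\norm{\Lambda_2^sG}\abs{\lambda_k}^{-j}
\leq2K\nu^2\omega^{2s-j}\epsilon^ja.
\]
Let \(a'\) and \(\nu'\) be the new values of \(a\) and \(\nu\).
The second identity in~\eqref{eq:update} and~\eqref{eq:GL} give \(\nu'\leq(1+Ka(a+a'))\nu\).
Since \(a^2\leq b^2\leq\frac94\tau^2\omega^{2s-j}\), we conclude that
\[
a'\leq(1+K'\omega^{2s-j})\epsilon^ja,\qquad\nu'\leq(1+K'\omega^{2s-j})\nu,
\]
where \(K'\) depends only on \(K\) and \(\tau\).

The \(s_i\) are distinct integers, so the product of these factors over all phases is at most
\[
\exp\Bigl(\frac{K'\omega^{(2-\gamma)s_0}}{1-\omega^{2-\gamma}}\Bigr).
\]
This is below \(3/2\) for large \(s_0\), which closes the induction.
Enlarging \(s_0\) so that \(1+Kb+Kb^2\leq4/3\), we obtain the conclusion from~\eqref{eq:tanX}.
\end{proof}

The classical bound for \(t\) full steps is \(\sin\angle(U_k,H^t\cX)\leq\tau\epsilon^t\), so only a factor \(2\) is lost in the bound.
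Theorem~\ref{thm:cycle} covers every periodic schedule with at least one full step per period, after a sufficiently long warm-up.
It also covers the schedule \(j_i=s_i=s_0+i-1\), in which only \(s_0+O(\sqrt t)\) of the first \(t\) steps are full.
Section~\ref{subsec:ex2} shows that the theorem fails for every \(\gamma>2\).

\section{Convergence of the FEAST-GSVD Algorithm}
\label{sec:feast}

We return to the matrix~\eqref{eq:JW} and the subspaces of Section~\ref{subsec:alg}.
The eigenvalues are again ordered by \(\abs{f_i}\), and \(k\leq\ell\).
The algorithm is not plain subspace iteration, because each iteration enlarges the filtered subspace to a \(J\)-invariant one and then shrinks it.

\begin{theorem}
\label{thm:feast}
Suppose that the desired generalized singular values are \(\lambda_1,\dotsc,\lambda_k\in[\alpha,\beta]\), that \(f_k\neq0\), and that \(c=\cos\angle(U_{2\ell},\cX_0)>0\).
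Suppose also that the values \(\theta_i\) dropped in the first iteration avoid \((\alpha-\delta,\beta+\delta)\), where \(0<\delta\leq\alpha\).
Then
\begin{equation}
\label{eq:feast1}
\sin\angle(U_k,\cS_2)\leq
E:=\frac1{c^2}\Bigl(1+\frac{6\sigma_{\max}}\delta\Bigr)^2
\Bigl\lvert\frac{f_{2\ell+1}}{f_k}\Bigr\rvert^2.
\end{equation}
Assume in addition that \(\lambda_1,\dotsc,\lambda_\ell\geq\alpha'>0\), that \(\abs{f_{\ell+1}}=\omega\abs{f_\ell}\) with \(f_\ell\neq0\) and \(\omega<1\), and that
\begin{equation}
\label{eq:close}
\sin\angle(U_\ell,\cS_2)\leq\frac{\alpha'\sqrt{1-\omega}}{5\sigma_{\max}}.
\end{equation}
Then
\begin{equation}
\label{eq:feast2}
\sin\angle(U_k,\cS_t)\leq2E\Bigl\lvert\frac{f_{\ell+1}}{f_k}\Bigr\rvert^{t-2}
\qquad(t\geq2).
\end{equation}
Both bounds hold for the computed subspaces \(\cV_t\) in place of \(\cS_t\), with the extra factor \((1+\sigma_{\max}^2/\alpha^2)^{1/2}\).
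\end{theorem}

\begin{proof}
The Ritz values discarded from \(\cS_1\) are the dropped \(\theta_i\) and all the \(-\theta_i\).
Since \(\delta\leq\alpha\), they all avoid \((\alpha-\delta,\beta+\delta)\).
As \(\cS_1\supset F\cX_0\) and \(\cS_2\supset F\cV_1\), Corollary~\ref{cor:doubling} with \(s=j=1\) and block size \(2\ell\) proves~\eqref{eq:feast1}.
For \(t\geq2\) only nonpositive Ritz values are discarded.
The last assertion of the theorem therefore follows from Lemma~\ref{lem:RR}.

To prove~\eqref{eq:feast2}, let \(b_t=\sin\angle(U_\ell,\cS_t)\) and \(x_t=\sigma_{\max}b_t/\alpha'\geq b_t\).
The matrix \([U_\ell,JU_\ell]\) consists of \(2\ell\) orthonormal eigenvectors of \(H\).
Let \(P_*\) be the orthogonal projector onto their span.
The subspace \(\cS_t\) is \(J\)-invariant and has the same dimension, so that
\[
\norm{P_{\cS_t}-P_*}=\norm{P_{\cS_t}^\perp[U_\ell,JU_\ell]}\leq\sqrt2\,b_t.
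\]
Since \(P_*\) commutes with \(H\), the residual of \(\cS_t\) satisfies
\[
\norm R\leq\norm{HP_{\cS_t}-P_{\cS_t}H}\leq2\sqrt2\,\sigma_{\max}b_t.
\]
Lemma~\ref{lem:RR}, with separation \(\alpha'\), gives
\(\sin\angle(U_q,\cV_t)\leq(1+8x_t^2)^{1/2}\sin\angle(U_q,\cS_t)\) for \(q\in\{k,\ell\}\).
In particular, \(\cos^2\angle(U_\ell,\cV_t)\geq1-x_t^2-8x_t^4\).
If \(x_t\leq1/5\), then \((1+8x_t^2)/(1-x_t^2-8x_t^4)\leq1+10x_t^2\), and Lemma~\ref{lem:filter} yields
\begin{equation}
\label{eq:step}
\sin\angle(U_q,\cS_{t+1})
\leq(1+5x_t^2)\Bigl\lvert\frac{f_{\ell+1}}{f_q}\Bigr\rvert\sin\angle(U_q,\cS_t).
\end{equation}
By~\eqref{eq:close} we have \(x_2^2\leq(1-\omega)/25\).
Taking \(q=\ell\) in~\eqref{eq:step} shows inductively that \(x_{t+1}\leq x_t(1+\omega)/2\).
Hence \(\sum_{t\geq2}x_t^2\leq2x_2^2/(1-\omega)\leq2/25\), and \(\prod_{t\geq2}(1+5x_t^2)\leq\mathrm e^{2/5}<2\).
Taking \(q=k\) in~\eqref{eq:step} completes the proof.
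\end{proof}

Thus the second iteration, which filters only \(\ell\) vectors, obeys a bound of the same order as if it filtered \(2\ell\).
The number \(\delta\) can be read off from the computed \(\theta_i\), and spurious values among the retained ones do not affect~\eqref{eq:feast1}.
If the dropped values are also separated from \(\lambda_1,\dotsc,\lambda_\ell\), then~\eqref{eq:feast1} with \(\ell\) in place of \(k\) gives a sufficient condition for~\eqref{eq:close}.

\section{Examples}
\label{sec:examples}

The following analytic examples show that the bounds cannot be essentially improved.

\subsection{The constant in the product bound}
\label{subsec:ex1}

Fix \(0<\delta\leq1/2\), and let \(\zeta\to0^+\) in
\[
H=\bmat{0&0&0&\zeta\\0&\delta&0&\zeta\\0&0&-\delta&1\\ \zeta&\zeta&1&0},
\qquad\cS=\Span\{e_1,e_2,e_3\},\qquad\cV=\Span\{e_1\}.
\]
The discarded Ritz values are \(\pm\delta\), and \(\Delta^2\to4+\delta^2\).
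There are unit eigenvectors \(u\to e_1\) and \(v\to e_2\) with simple eigenvalues tending to \(0\) and \(\delta\).
Take \(U=u\), so that the separation tends to \(\delta\).
Let \(g=1\) at these two eigenvalues and \(g=0\) at the others.

For either eigenpair \((\mu,x)\), the eigenvalue equations give
\[
\mu x_1=\zeta x_4,\qquad
x_4=-\frac{\zeta(x_1+x_2)(\mu+\delta)}{1-\mu(\mu+\delta)}.
\]
Hence \(\abs{u_4}\sim\zeta\delta\), \(\abs{v_4}\sim2\zeta\delta/(1-2\delta^2)\), and \(\abs{v_1}\sim2\zeta^2/(1-2\delta^2)\).
Since \(g(H)e_1=u_1u+v_1v\), we obtain
\[
\frac{\sin\angle(u,g(H)\cV)}{\norm{P_{\cS}^\perp g(H)}\sin\angle(u,\cS)}
\sim\frac{\abs{v_1}}{(u_4^2+v_4^2)^{1/2}\abs{u_4}}
\to\frac{2}{\delta^2\sqrt{4+(1-2\delta^2)^2}}
>\frac{4+\delta^2}{5\delta^2}.
\]
The constant in~\eqref{eq:main} therefore cannot be replaced by \((\Delta/\delta)^2/5\), however small \(\delta\) is.

\subsection{Dominant eigenvalues}
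\label{subsec:ex2}

Let \(n=3\), \(k=1\), \(\ell=2\), and \(\lambda_1>\lambda_2>-\lambda_3>0\).
Let \(\cS=H^s\cX\), where \(\cX\) has \(T_1=T_2=1\) and \(s\) is large.
Then~\eqref{eq:X2} is an equality.
The two sides of~\eqref{eq:rate} differ by exactly the factor \((1+\kappa^2T_2^2)^{1/2}\), for every \(j\).
This factor tends to \(1\) as \(s\to\infty\), so~\eqref{eq:rate} is asymptotically sharp.

Now perform one shrunk phase of length \(j=\lfloor\gamma s\rfloor\) with \(\gamma>2\).
By~\eqref{eq:G1k}, the term \(NG_j\) in~\eqref{eq:update} has exact order \(\epsilon^{3s}\rho^{j-2s}\), and it dominates \(M_j=O(\epsilon^{s+j})\).
The angle between \(u_1\) and the new subspace then has exact order \(\epsilon^{s+j}(\rho/\epsilon)^{j-2s}\).
As \(\rho>\epsilon\), the bound of Theorem~\ref{thm:cycle} fails for large \(s\), with any constant in place of \(2\).

\subsection{The FEAST-GSVD algorithm}

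Let \(A=\diag\{3,2,1\}\), \(B=I\), and \(k=\ell=1\), and let \([\alpha,\beta]=[5/2,7/2]\).
Take the initial guesses \([1,0,1]^*\) and \([0,1,1]^*\).
Consider a filter with \(f(3)=1\), \(f(2)=\rho\), \(f(1)=\epsilon\), and \(f(-3)=f(-2)=f(-1)=0\), where \(\rho\in(0,1)\) is fixed and \(\epsilon\to0^+\).

After the first filtering, the left and right subspaces both have the form~\eqref{eq:graph}, with \(T_1=\epsilon\) and \(T_2=\epsilon/\rho\).
Identity~\eqref{eq:Sylv}, applied to \(A\), gives \(\abs G\sim2\epsilon^2/\rho\) for the retained Ritz vector.
The later iterations reduce to \(\cV_t=F^{t-1}\cV_1\).
The error after \(t\geq2\) iterations therefore has exact order \(\epsilon^2\rho^{t-2}\), as in~\eqref{eq:feast2}.
In particular, the third iteration need not inherit the fast rate.

\section{Conclusions}
\label{sec:conclusions}

We have shown that a shrunk block behaves as if the discarded Ritz vectors had been deflated from the filter, provided that their Ritz values are separated from the desired eigenvalues.
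This turns the explanation in~\cite{LSS} into a bound with an explicit duration, valid also for the interior projections used by FEAST-GSVD.
For dominant eigenvalues with gaps at both block sizes, the duration is generically exact for large \(s\), and occasional expansion after a warm-up preserves the fast rate indefinitely.

Some questions remain open.
The warm-up length in Theorem~\ref{thm:cycle} is not explicit, and the borderline case \(\gamma=2\) is not settled.
The bound~\eqref{eq:feast2} requires the closeness condition~\eqref{eq:close}, so it is not a global convergence theorem.
The effects of inexact linear solves and of rounding errors also remain to be studied.

\end{document}
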